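\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Lam}{\Lambda}

\begin{document}

\title{Top-$K$ Exterior Power Persistent Homology by Pascal's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Top-$K$ Exterior Powers by Pascal's Rule}
\institute{}

\maketitle

\begin{abstract}
The exterior power $\Lam^iM$ of a persistence module records the $i$-fold overlaps of its bars. Maruyama showed that, for fixed $i\ge2$, the $K$ longest bars of $\Lam^iM$ can be found from the $M$ bars of the module in $O((M+K)\log M)$ time, by best-first search over a persistent order-statistics tree. We give a simpler proof, through an algorithm that uses only lists. One scan turns a barcode $A$ into a barcode $A'$ satisfying Pascal's rule $\Lam^kA=\Lam^{k-1}A'+\Lam^kA'$. We repeat this scan and discard short bars after each round. The running time is a harmonic sum, and the space needed besides the output drops from $O(M\log M)$ to $O(M)$.
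\end{abstract}

\section{Introduction}

Exterior powers describe how long several features of a persistence module live together: each set of $i$ bars of $M$ with a common point gives one bar of $\Lam^iM$.\footnote{Powers are pointwise, as in \cite{Mar25}. They differ from the graded exterior powers of \cite{VC13}, in which birth times add.} There may be $\binom Mi$ such sets, where $M$ also denotes the number of bars. The \emph{Top-$K$ problem} asks for the $K$ longest of the resulting bars, with multiplicity and in non-increasing order of length.

The main theorem of Maruyama \cite[Theorem~4]{Mar25} solves this problem, for fixed $i\ge2$, in $O((M+K)\log M)$ time and $O(M\log M)$ space besides the output. Its proof assigns each set of bars to an anchor during a sweep of births and deaths, and groups the sets of each anchor by a death rank. It then stores every state of the sweep in a persistent order-statistics tree \cite{DSST89} and merges the anchors' streams with a heap.

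We reach the same bound without the event sweep, the tree or the best-first search. For $i=2$ the whole method is as follows. Sort the bars by birth. In round $j$, cut each bar off at the latest death among the bars before it, keep the $\lceil K/j\rceil$ longest results, and record them. The $K$ longest recorded bars are the answer.

Both steps of a round have precedents. The cut is the pass with which Bubenik and D{\l}otko \cite[Algorithm~1]{BD17} remove one layer of a persistence landscape; see \cite{BBE22} for the relation between these layers and the rank function. Keeping about $K/j$ entries at depth $j$ is a familiar device in selection from sorted columns (cf.\ \cite{FJ82}). The binomial weights needed for $i>2$ are those of \cite{Mar25}. What has to be proved is that the two steps can be interleaved, since discarding a bar changes the later cuts of other bars.

Our contributions are: (i) a Pascal rule for exterior powers of barcodes, which justifies the interleaving; (ii) a short proof of the Top-$K$ bound, deterministic, for every fixed $i\ge2$ and with arbitrary ties; (iii) linear working space. The stability theorem and the lower bound of \cite{Mar25} are separate results, which we neither use nor reprove.

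Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:structure} proves the Pascal rule, and Section~\ref{sec:algorithm} gives the algorithm and the main theorem.

\section{Basic Concepts and Standard Facts}\label{sec:prelim}

The integer $i\ge2$ is a constant, $K\ge1$ and $M\ge2$. A \emph{barcode} is a finite multiset of nonempty intervals $[b,d)$, called bars. As in \cite{Mar25}, endpoints are finite and the input is the barcode $B(M)$ of a tame module (see \cite{Oudot15} for background). We write $A+B$ for the union of multisets and $cA$ for $c$ copies of $A$. We put $\binom nk=0$ unless $0\le k\le n$.

A \emph{Top-$K$ multiset} of $A$ consists of $\min\{K,|A|\}$ of its bars, none shorter than a bar left out.

\subsection{Exterior powers and rank functions}

For $k\ge1$, let $\Lam^kA$ be the multiset of nonempty intersections of $k$ bars of $A$, one for each choice of $k$ bars. Then $B(\Lam^kM)=\Lam^kB(M)$. Indeed, to say that $M$ has bars $J_r$ is to say that the spaces $M_t$ have bases $\{e_r:t\in J_r\}$ such that $M_s\to M_t$ sends $e_r$ to $e_r$ if $t\in J_r$, and to $0$ otherwise. The wedges $e_{r_1}\wedge\dots\wedge e_{r_k}$ with $r_1<\dots<r_k$ form bases of the same kind for $\Lam^kM$, with intervals $J_{r_1}\cap\dots\cap J_{r_k}$.

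For $s\le t$, let $\rho_A[s,t]$ be the number of bars of $A$ containing $[s,t]$. An intersection contains $[s,t]$ exactly when all its factors do, so
\begin{equation}\label{eq:rank}
\rho_{\Lam^kA}=\binom{\rho_A}{k}.
\end{equation}
The \emph{rank function} $\rho_A$ is additive in $A$. It also determines $A$ (cf.\ \cite{CEH07}), because the multiplicity of $[b,d)$ is, for all small $\varepsilon>0$,
\[
\rho_A[b,d-\varepsilon]-\rho_A[b,d]-\rho_A[b-\varepsilon,d-\varepsilon]+\rho_A[b-\varepsilon,d].
\]

\subsection{Computational model}

As in \cite{Mar25}, we use a RAM with unit-cost arithmetic and comparisons. Apart from sorting, we need one textbook routine: the $q$ largest of $n$ items can be selected deterministically in $O(n)$ time and space \cite{BFPRT73}. We break ties by position and leave the selected items in their original order. (Selecting by sorting would only add a factor $\log M$ to the time bound below.)

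\section{Structural Decomposition by Pascal's Rule}\label{sec:structure}

List the bars $J_r=[b_r,d_r)$ of $A$ so that $b_1\le\dots\le b_n$, with ties in any order. The \emph{peeled} barcode $A'$ consists of the nonempty intervals among
\[
J_r'=\bigl[\,b_r,\ \min\{d_r,\ \max_{p<r}d_p\}\bigr),\qquad r=2,\dots,n.
\]
One scan with a running maximum computes $A'$, again sorted by birth, and $|A'|\le|A|-1$ if $A\ne\emptyset$. We call $J_r$ the \emph{parent} of $J_r'$. Each bar lies in its parent, and distinct members of $A'$ have distinct parents.

\begin{theorem}[Pascal's rule]\label{thm:pascal}
For every barcode $A$ and every $k\ge2$,
\[
\Lam^kA=\Lam^{k-1}A'+\Lam^kA'.
\]
\end{theorem}

\begin{proof}
The interval $J_r'$ contains $[s,t]$ if and only if $b_r\le s$, $t<d_r$, and $t<d_p$ for some $p<r$. Since $b_p\le b_r$, this says that $J_r$ and some earlier bar both contain $[s,t]$. Thus, of the bars containing $[s,t]$, exactly the first one loses it, and $\rho_{A'}=\max\{\rho_A-1,0\}$. It follows that
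\[
\binom{\rho_A}{k}=\binom{\rho_{A'}}{k-1}+\binom{\rho_{A'}}{k};
\]
where $\rho_A=0$, all three terms vanish because $k\ge2$. By \eqref{eq:rank}, the two barcodes in the statement have the same rank function. \qed
\end{proof}

To apply the rule repeatedly, put
\[
w_j=\binom{j-1}{i-2}\quad(j\ge1),\qquad
R_j(A)=\sum_{k=2}^{i}\binom{j}{i-k}\Lam^kA\quad(j\ge0).
\]
Then $R_0(A)=\Lam^iA$. When Theorem~\ref{thm:pascal} is applied to each term of $R_{j-1}(A)$, the barcode $\Lam^1A'=A'$ gets the coefficient $w_j$. For $2\le k\le i$, the barcode $\Lam^kA'$ gets $\binom{j-1}{i-k}+\binom{j-1}{i-k-1}=\binom{j}{i-k}$. Hence, for every $A$,
\begin{equation}\label{eq:step}
R_{j-1}(A)=w_jA'+R_j(A').
\end{equation}
For $i=2$ this is just $\Lam^2A=A'+\Lam^2A'$.

\paragraph{Anchored rank-grouping.}
The decomposition of \cite[Theorem~3]{Mar25} follows too, although we do not need it. Iterating \eqref{eq:step} gives $\Lam^iA=\sum_{j\ge1}w_jA^{(j)}$, where $A^{(j)}$ is $A$ peeled $j$ times. By the proof above, $j$ peelings remove a point $t$ from exactly the first $j$ bars containing it. So $A^{(j)}$ consists of the nonempty intervals $[b_r,\min\{d_r,d_r(j)\})$ with $r>j$, where $d_r(j)$ is the $j$-th largest of $d_1,\dots,d_{r-1}$. These are the anchored intervals of rank $j$.

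\section{The Peel-and-Prune Algorithm}\label{sec:algorithm}

\subsection{Top-$K$ extraction}

Algorithm~\ref{alg:peel} applies \eqref{eq:step} once per round. For $j\ge i-1$ it keeps at most
\[
q_j=\Bigl\lceil K\Big/\tbinom{j}{i-1}\Bigr\rceil
\]
bars. The denominator is the total weight so far: $w_1+\dots+w_j=\binom j{i-1}$.

\begin{algorithm}[!h]
\caption{Peel and prune (fixed $i\ge2$)}\label{alg:peel}
\begin{algorithmic}[1]
\STATE $A\gets B(M)$, sorted by birth; $S\gets\emptyset$
\FOR{$j=1,2,\dots$ as long as $A\ne\emptyset$}
  \STATE $A\gets A'$
  \STATE if $j\ge i-1$ and $|A|>q_j$, discard all but the $q_j$ longest bars of $A$
  \STATE append $w_j$ copies of $A$ to $S$
\ENDFOR
\RETURN a Top-$K$ multiset of $S$, sorted by non-increasing length
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and complexity]\label{thm:main}
For fixed $i\ge2$, Algorithm~\ref{alg:peel} returns a Top-$K$ multiset of $B(\Lam^iM)$, in non-increasing order of length, in
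\[
O\bigl((M+K)\log M\bigr)
\]
time. It can be run in $O(M+K)$ space, output included.
\end{theorem}

\begin{proof}
\emph{Correctness.} Let $A_j$ and $S_j$ be the lists after $j$ rounds, and put $X_j=S_j+R_j(A_j)$. Initially $X_0=B(\Lam^iM)$. After the last round $A_j$ is empty, so $X_j=S_j$. It therefore suffices to show that every Top-$K$ multiset of $X_j$ is one of $X_{j-1}$. By \eqref{eq:step} and line~5,
\begin{align*}
X_{j-1}&=S_{j-1}+w_jA_{j-1}'+R_j(A_{j-1}'),\\
X_j&=S_{j-1}+w_jA_j+R_j(A_j).
\end{align*}
If round $j$ discards nothing, these are equal. Otherwise $A_j$ consists of the $q_j$ longest bars of $A'_{j-1}$; let $\tau$ be their least length. Then $X_j$ arises from $X_{j-1}$ by deleting intervals that lie in discarded bars, and so have length at most $\tau$.

Following parents back from $A_j$, we find $q_j$ bars of length at least $\tau$ in each of $A_1,\dots,A_j$. Hence $S_j$, and with it $X_j$, has at least $q_j(w_1+\dots+w_j)\ge K$ bars of length at least $\tau$. A Top-$K$ multiset of $X_j$ thus has $K$ members, none shorter than a deleted interval, as required.

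\emph{Time.} Every round shrinks $A$, so there are at most $M$ rounds. Put $n_j=|A_{j-1}|-1$. Since $|A_j|\le n_j$, round $j$ takes $O(1+n_j+w_jn_j)$ time. For $j<i$ this is $O(M)$, as $w_j\le1$. For $j\ge i$ we have $w_j\ge1$ and $n_j\le q_{j-1}-1$, so
\[
n_j\le w_jn_j<K\,\binom{j-1}{i-2}\Big/\binom{j-1}{i-1}=\frac{(i-1)K}{j-i+1}.
\]
Summing over $j\le M$ bounds the cost of the loop, and hence $|S|$ and the cost of the final selection, by $O(M+K\log M)$. The first sort takes $O(M\log M)$ time. The last sorts at most $\min\{K,M^i\}$ bars and takes $O(K\log M)$ time.

\emph{Space.} The list $A$ has at most $M$ bars. Only a Top-$K$ multiset of $S$ is needed, so we may cut $S$ back to its $K$ longest bars whenever its size reaches $2K$. Each cut takes $O(K)$ time and follows at least $K$ insertions, so the time bound is unchanged. \qed
\end{proof}

\subsection{Two refinements}

\paragraph{Working space.}
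The space bound of \cite{Mar25} does not count the stored output. On that convention $O(M)$ words suffice, because the output array can hold the buffer. The loop never reads $S$, so it generates a reproducible stream of bars in $O(M)$ space. Rank these bars by decreasing length, with ties broken by position. One run counts them and gives the output size $N\le K$.

Take $q=\lceil\delta N\rceil$, with the constant $\delta>0$ so small that selection on a buffer of $2q$ items fits in the output array and $O(1)$ further words. Cutting the buffer back as above, one run finds the next $q$ bars ranked after a given bar. So at most $\lceil1/\delta\rceil$ runs locate the $N$-th bar. A last run copies the first $N$ bars to the output, where they are sorted in place. The time grows by a constant factor.

\paragraph{Interval identities.}
As in the unbundled variant of \cite{Mar25}, one may want $N$ sets of $i$ input bars with the longest intersections. Let $\tau$ be the least output length. Scan the input bars of length at least $\tau$ in birth order, keeping an initially empty list $C$. At $J_r$, delete from $C$ the bars dying before $b_r+\tau$, report $J_r$ together with each $(i-1)$-subset of $C$, and add $J_r$ to $C$.

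This reports each $i$-set with intersection length at least $\tau$ exactly once. Each bar is deleted at most once and $|C|\le i+\binom{|C|}{i-1}$, so the cost is $O(M)$ plus $O(1)$ per report. The same scan with a strict threshold lists the sets with intersection length greater than $\tau$, of which there are fewer than $N$. Run the strict scan first. Then run the other, skipping lengths greater than $\tau$, until $N$ sets have been found in all. This adds $O(M+K)$ time.

\section{Conclusions}

Peeling a barcode lowers its positive ranks by one, so its exterior powers obey Pascal's rule (Theorem~\ref{thm:pascal}). The rule allows short bars to be discarded between peelings, and a harmonic sum then gives the $O((M+K)\log M)$ bound of \cite{Mar25} (Theorem~\ref{thm:main}), with $O(M)$ space besides the output. Unlike best-first search, the algorithm uses the value of $K$ from the start and returns its answer at the end. In exchange, it needs only sorting, scanning and selection.

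\end{document}
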